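\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm}
\usepackage[total={6.4in,8.6in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}
\title{\bf The Minimax Price of Foresight under Growing Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contextual bandits in which each outcome depends on the share of treated individuals among the previous $g(t)$ arrivals, and the window $g(t)$ grows with time. Xiang, Wang and Cai (2025) posed this problem for a general outcome model and treated the case of additive interference. We determine the minimax regret, up to logarithmic factors, when the context, the action and the treated share interact through arbitrary Lipschitz features of fixed dimension. The benchmark is the exact optimal policy. For $g(t)\asymp t^\alpha$ there are four phases. The regret is $\sqrt T$ up to $\alpha=1/2$, then $T^\alpha$ up to $\alpha=4/7$, then $T^{4/7}$ up to $\alpha=2/3$, and finally $T^{2\alpha/(2\alpha+1)}$. It is therefore only $T^{2/3}$ when the window covers the entire past, where bounds that pay for the memory length are vacuous. Our policy over-explores while the window is short and stops learning once it is long. This works because the optimal value is nearly invariant to the window length, so the early arrivals form a scale model of the later ones. The $T^{4/7}$ plateau is caused by the randomness of the contexts and disappears without them. We also show that the horizon must be known, and we find the worst-case value of knowing future contexts.
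\end{abstract}

\section{Introduction}

A contextual bandit algorithm assigns actions to a stream of individuals and learns from their outcomes. The standard model lets an action affect only its recipient. Under \emph{interference} it also affects later arrivals, and a good policy needs foresight. \citet{xiang} formalize this with a mean outcome $\mu(x_t,\kappa_t,a_t)$, where $x_t$ is the context, $a_t$ is the action, and $\kappa_t$ summarizes past actions. In their leading examples, $\kappa_t$ averages the last $g(t)$ actions, and $g(t)$ grows like $\sqrt t$ or like $t$. They state the objective for a general $\mu$, but regard it as intractable because its solution depends on the endpoint and may depend on future contexts. Their method, FRONT, addresses the additive model $\phi(x)^\top\beta_a+\gamma\kappa$. They describe two models with interactions but give no learning guarantee for them.

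Interactions change the nature of the problem. Suppose that a vaccination message works better when many recent recipients have seen the same message. Two campaigns can then both be self-sustaining, and moving from one to the other wastes about one window of individuals. If the window grows, the evidence about the better campaign accumulates while the cost of acting on it rises. We ask how well one can do in this race.

Exposure summaries such as $\kappa_t$ come from causal inference \citep{aronow}. Online learning with interference among units treated in the same round is studied by \citet{xu}, \citet{wang} and \citet{gleich}. Closer to our problem are bandits with a memory of fixed length $M$ \citep{arora,malik,clerici,ann}. For linear models without contexts, \citet{liu} prove that the minimax regret is $\widetilde\Theta(\sqrt T+M)$ in fixed dimension. The analogous bound here is $\sqrt T+g(T)$, which is linear for proportional windows. Sublinear regret with full-history dependence is known under special structure, such as monotone rewards \citep{heidari} or linear demand \citep{agrawal}. We know of no minimax result for general outcome models as a function of a growing window.

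Our contributions are as follows. First, we \textbf{determine the minimax regret for every regular window sequence}. Define
\begin{equation}\label{eq:rate}
\bar r_T=\max\Big\{\sqrt T,\ \max_{n\le T}\min\Big(g(n),\frac{T}{\sqrt n}\Big)\Big\},
\qquad
r_T=\max\Big\{\bar r_T,\ \min\big(g(T),T^{4/7}\big)\Big\}.
\end{equation}
Every identifiable Lipschitz feature map admits regret $O(r_T\log^3T)$, and one fixed feature map forces regret $\Omega(r_T)$ for all windows. Without contexts the rate is $\bar r_T$. For $g(t)\asymp t^\alpha$ these rates are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $[0,\frac12]$ & $[\frac12,\frac47]$ & $[\frac47,\frac23]$ & $[\frac23,1]$\\
\midrule
With contexts ($r_T$) & $T^{1/2}$ & $T^{\alpha}$ & $T^{4/7}$ & $T^{2\alpha/(2\alpha+1)}$\\
Without contexts ($\bar r_T$) & $T^{1/2}$ & $T^{2\alpha/(2\alpha+1)}$ & $T^{2\alpha/(2\alpha+1)}$ & $T^{2\alpha/(2\alpha+1)}$\\
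\bottomrule
\end{tabular}
\end{center}
Thus the square-root window is exactly the boundary of $\sqrt T$ regret. For $\alpha>4/7$, the regret over the whole horizon is polynomially smaller than the length of the last window.

Second, we give a \textbf{principle for transferring exploration between time scales}. The optimal value per individual of any Lipschitz reward barely depends on the window. We apply this fact to the true reward plus a measure of uncertainty. It follows that exploring under a short window resolves the uncertainty of every policy that will be near-optimal under a long one. No description of the optimal policy is needed.

Third, we \textbf{quantify the two obstacles named by \citet{xiang}}. Not knowing the endpoint costs $\Omega(g(T))$, even in a known additive model. Knowing all future contexts is worth $\Theta(T/\sqrt{g(T)})$ in the worst case, so our policy also has sublinear regret against a clairvoyant whenever $g(T)\to\infty$.

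Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:method} describes the policy, and Section~\ref{sec:theory} states the results. Section~\ref{sec:dis} discusses their limits. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:setup}

\subsection{Framework}

At time $t=1,\dots,T$, a context $x_t$ is drawn from an unknown distribution $P$, independently of the past. The learner chooses $a_t\in\{0,1\}$ and observes
\[
y_t=\mu(x_t,\kappa_t,a_t)+e_t,\qquad
\kappa_t=\sum_{s=1}^{t-1}w_{ts}a_s,\qquad
w_{ts}=\frac{\I\{t-g(t)\le s<t\}}{g(t)}.
\]
Given the past, $x_t$ and $a_t$, the noise $e_t$ is centered and $\sigma$-subgaussian. The horizon $T$ and the window $g$ are known. Write $z_t=(x_t,\kappa_t,a_t)$, $W=(w_{ts})$ and $\ell=1+\log T$.

\begin{assumption}[\emph{Regular window}]\label{ass:g}
The sequence $g$ is integer valued, $g(1)=g(2)=1$, $g(t)\le g(t+1)\le g(t)+1$, and $g(u)/u\le\{g(t)+1\}/t$ for all $t\le u$.
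\end{assumption}

This holds for $g(t)=\max\{1,\min(t-1,\lfloor\rho t^\alpha\rfloor)\}$ with any $\rho>0$ and $\alpha\in[0,1]$. It covers fixed windows, the growing windows of \citet{xiang}, and the running average $g(t)=t-1$. We often use the consequence
\begin{equation}\label{eq:g}
g(t)\ge \frac{t}{2u}\,g(u)\qquad(t\le u).
\end{equation}

Let $V_T^*$ be the largest value of $\E\sum_{t\le T}\mu(z_t)$ over all nonanticipating policies that know $\mu$, $P$ and $T$. The regret of a learner is
\[
R(T)=V_T^*-\E\sum_{t=1}^T\mu(z_t).
\]
The regret $R_1(T)$ of \citet{xiang} compares with one particular such policy, so $R_1(T)\le R(T)$.

\subsection{Working Model and Optimal Policy}

\begin{assumption}[\emph{Outcome model}]\label{ass:mu}
We have $\mu=\psi^\top\theta$ for a known map $\psi(x,\kappa,a)\in\mathbb R^d$ and an unknown $\theta$. For known constants $L\ge1$ and $\lambda>0$, we have $\|\theta\|_2\le L$ and $\|\psi\|_2\le L$, the map $\psi$ is $L$-Lipschitz in $\kappa$, and $\int_0^1M(\kappa)\,d\kappa\succeq\lambda I$, where
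\[
M(\kappa)=\E\big[\psi(x,\kappa,a)\psi(x,\kappa,a)^\top\big],\qquad x\sim P,\quad a\sim\mathrm{Bernoulli}(\kappa)\text{ independently}.
\]
\end{assumption}

The last condition says that the features are linearly independent. It holds for $\psi=(1-a,a)^\top\otimes b(\kappa)\otimes\phi(x)$ if $\phi$ is bounded, $\E\phi\phi^\top$ is nonsingular, and $b$ is any linearly independent Lipschitz basis, such as polynomials or splines. The choice $b=(1,\kappa)^\top$ contains the additive model and both interaction models of \citet{xiang}. We need no margin condition and no condition on the realized design.

For a bounded reward $f$, a context distribution $Q$ and an action history $h\in\{0,1\}^{t-1}$, define $V^Q_{v,v}=0$ and
\begin{equation}\label{eq:bellman}
V^Q_{t-1,v}(f\mid h)=\int\max_{a\in\{0,1\}}\big\{f(x,\kappa_t(h),a)+V^Q_{t,v}(f\mid h,a)\big\}\,dQ(x).
\end{equation}
So $V^Q_{u,v}(f\mid h)$ is the optimal expected total of $f$ over the rounds in $(u,v]$. We omit $Q$ when $Q=P$ and omit $h$ when it is all zeros. In particular $V_T^*=V_{0,T}(\mu)$. The \emph{plan for $(f,Q)$} chooses a maximizer in \eqref{eq:bellman} with $v=T$. Finally, $\Lip_B$ is the class of rewards that are bounded in absolute value by $B$ and are $B$-Lipschitz in $\kappa$.

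\section{The Proposed Method: ORCA}\label{sec:method}

Our policy is \textbf{optimistic rehearsal and committed action (ORCA)}. It takes a regret budget $r$, which is $r_T$ in general and $\bar r_T$ when $P$ is a point mass. Put $\Lambda=\lceil\ell r\rceil$. Let $\widehat P_t$ be the empirical distribution of $x_1,\dots,x_t$, and define
\begin{gather*}
\Sigma_t=I+\sum_{s\le t}\psi(z_s)\psi(z_s)^\top,\qquad
\widehat\theta_t=\arg\min_{\|\vartheta\|_2\le L}\Big\{\|\vartheta\|_2^2+\sum_{s\le t}\big(y_s-\psi(z_s)^\top\vartheta\big)^2\Big\},\\
\widehat\mu_t=\psi^\top\widehat\theta_t,\qquad
q_t=\min\big\{2L^2,\ \Lambda\,\psi^\top\Sigma_t^{-1}\psi\big\}.
\end{gather*}

\begin{algorithm}[ht]
\caption{ORCA (stopped at time $T$)}
Set $J=\lceil16L^2/\lambda\rceil$, $N_j=(2J)^j\Lambda$ and $T_0=N_J$. Let $n$ be the first $t\in[T_0,T]$ with $g(t)\ge\Lambda$, or $n=T$ if there is none.
\begin{enumerate}
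\item[(1)] \emph{Warm-up.} Play $0$ up to time $N_0$. For $j=1,\dots,J$ and $t\in(N_{j-1},N_j]$, play independent Bernoulli$(p_j)$ actions, where $p_j=(j-\frac12)/J$.
\item[(2)] \emph{Rehearsal.} Set $t_1=T_0$. While $t_i<n$, follow the plan for $(f_i,\widehat P_{t_i})$, where $f_i=\widehat\mu_{t_i}+2q_{t_i}$. End this episode at the first time $t=t_{i+1}$ at which
\[
\textstyle\sum_{s=t_i+1}^{t}\psi(z_s)^\top\Sigma_{t_i}^{-1}\psi(z_s)\ge1,\quad\text{or}\quad t=2t_i,\quad\text{or}\quad t=n .
\]
\item[(3)] \emph{Commitment.} On $(n,T]$, follow the plan for $(\widehat\mu_n,\widehat P_n)$.
\end{enumerate}
\end{algorithm}

Planning for an optimistic reward with rare updates follows \citet{abbasi} and, under memory, \citet{liu}. Two choices are specific to growing windows. Learning stops once the window reaches the regret budget, since a later change of plan could cost more than the budget. Also, the bonus $q_t$ is scaled to the budget for the whole horizon, which can be far more exploration than the first $n$ rounds alone would justify. Exploring heavily before a commitment has precedents in ordinary bandits \citep{bui,degenne}. There the arms tried early are the arms used later. Here the later policies run under a different window and can never be tried.

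\section{Theory}\label{sec:theory}

Assumptions~\ref{ass:g} and~\ref{ass:mu} hold throughout. Unless called absolute, a constant $C$ depends only on $(d,L,\lambda,\sigma)$. It never depends on $g$ or $T$. We set $\nu=1/2$ in general and $\nu=1$ when $P$ is a point mass, and write
\[
\delta_u=\frac{g(u)}{u}+g(u)^{-\nu}.
\]

\subsection{Scale Invariance of the Optimal Value}

\begin{theorem}[\emph{Scale invariance}]\label{th:scale}
For every $f\in\Lip_B$ there is a number $\mathsf v(f)$, depending only on $f$ and $P$, such that for every regular window and every $u\ge1$,
\[
\big|V_{0,u}(f)/u-\mathsf v(f)\big|\le CB(1+\log u)\,\delta_u ,
\]
where $C$ is absolute.
\end{theorem}

The first term of $\delta_u$ accounts for the growth of the window and for end effects. The second accounts for fluctuations of $\kappa_t$. The theorem allows optimal policies under which $\kappa_t$ never converges.

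\subsection{Evaluation of Future Policies}

Fix the history up to time $n$. For a policy $\pi$ on $(n,T]$, let $U_\pi(f)$ be the conditional expectation of $\sum_{t>n}f(z_t)$. Let $\Delta(\pi)=V_{n,T}(\mu\mid a_{1:n})-U_\pi(\mu)$ be its suboptimality.

\begin{theorem}[\emph{Rehearsal evaluates the future}]\label{th:eval}
Suppose that $g(T)\ge\Lambda$ and $T\ge C$. Under ORCA, with probability at least $1-5/T$, simultaneously for all policies $\pi$ on $(n,T]$,
\[
\big|U_\pi(\widehat\mu_n)-U_\pi(\mu)\big|\le\tfrac12\Delta(\pi)+C\ell^{3/2}r .
\]
\end{theorem}

The proof first shows that $V_{0,n}(\mu+q_n)-V_{0,n}(\mu)$ is small. In words, no early policy is both good and uncertain. A similar relation between variance and suboptimality is used by \citet{agarwal}. Our relation involves only the optimal values of two Lipschitz rewards, so Theorem~\ref{th:scale} carries it from horizon $n$ to horizon $T$.

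\subsection{Regret Analysis}

\begin{theorem}[\emph{Regret bound}]\label{th:upper}
ORCA has $R(T)\le C\ell^3r_T$. If $P$ is a point mass, it has $R(T)\le C\ell^3\bar r_T$.
\end{theorem}

Since $g(n)\le n$, we always have $r_T\le T^{2/3}$. For comparison, the bounds of \citet{xiang} on $R_1(T)$ in the additive model are at best of order $T^{3/4}$, or $T^{5/6}$ without their conditions for inference.

\begin{theorem}[\emph{Lower bounds}]\label{th:lower}
There are absolute constants $c,T_1,L,\lambda>0$ for which the following holds with standard normal noise, for every regular window, every $T\ge T_1$ and every learner, even one that knows $P$.
\begin{enumerate}
\item[(i)] For $\psi=(1-a,\,a,\,(1-a)\kappa,\,a\kappa)^\top$ and any $P$, we have $\sup_{\|\theta\|_2\le L}R(T)\ge c\,\bar r_T$.
\item[(ii)] For one fixed map $\psi^\circ$ with $d=8$ and one fixed $P$ on three points, which satisfy Assumption~\ref{ass:mu}, we have $\sup_{\|\theta\|_2\le L}R(T)\ge c\,r_T$.
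\end{enumerate}
\end{theorem}

Substituting $g(t)\asymp t^\alpha$ in \eqref{eq:rate} gives the next statement.

\begin{corollary}[\emph{Minimax regret}]
Up to a factor $\log^3T$, the worst-case minimax regret is $r_T$ with contexts and $\bar r_T$ without them. For $g(t)\asymp t^\alpha$, the exponent with contexts is
\[
\max\Big\{\frac12,\ \min\Big(\alpha,\frac47\Big),\ \frac{2\alpha}{2\alpha+1}\Big\}.
\]
For $\alpha\le\frac12$ and for $\alpha\ge\frac23$, this is also the minimax exponent of the model $\phi(x)^\top\beta_a+\gamma_a\kappa$ of \citet{xiang}, where $\phi$ includes an intercept.
\end{corollary}

The last sentence covers every window used in their simulations and data analysis.

The rates have a simple informal reading. At time $n$, two regimes whose values differ by $n^{-1/2}$ cannot be told apart. A learner in the wrong one pays $g(n)$ to leave or $T/\sqrt n$ to stay, which gives $\bar r_T$. For the plateau, suppose that the learner aims for regret $H$. It must resolve differences of $H/T$ before the window exceeds $H$, which takes $(T/H)^2$ observations. Until then, random contexts make $\kappa_t$ fluctuate by $H^{-1/2}$ or more. A regime that is excellent under a long window can therefore lose $H^{-1/2}$ per observation. The requirement $(T/H)^2H^{-1/2}\le H$ is $H\ge T^{4/7}$.

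\subsection{The Endpoint and the Future Contexts}

Let $V_T^{\rm cl}=\E\max_{a_1,\dots,a_T}\sum_{t\le T}\mu(z_t)$ be the value of a clairvoyant who sees all contexts in advance.

\begin{theorem}[\emph{Prices of the two obstacles}]\label{th:obst}
There are absolute constants $c,C>0$ such that for every regular window and every $T\ge4$:
\begin{enumerate}
\item[(i)] In the known additive model $\mu=\kappa-a/8$, every policy that does not depend on the horizon has $R(T)+R(2T)\ge c\,g(T)$.
\item[(ii)] For every $\mu\in\Lip_B$, we have $V_T^{\rm cl}-V_T^*\le CBT/\sqrt{g(T)}$. For $\mu=\kappa x$ with $x$ uniform on $\{-1,1\}$, the difference is at least $cT/\sqrt{g(T)}$.
\end{enumerate}
\end{theorem}

For proportional windows, knowing the horizon thus lowers the regret from linear to $\widetilde O(T^{2/3})$.

\section{Discussions}\label{sec:dis}

\subsection{Scope}

Our results concern statistical difficulty. Solving \eqref{eq:bellman} directly takes time exponential in $g(T)$, and the warm-up constant $(2J)^J$ has not been optimized. We treat equal weights within the window, whereas the additive analysis of \citet{xiang} allows other weight arrays. The lower bounds are worst-case statements, and particular feature maps can be easier.

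\subsection{Conclusions and Future Work}

A foresighted policy can be learned without additivity and without any bound on the memory, at the price \eqref{eq:rate}. One gap concerns smooth features. Our plateau example is piecewise linear in $\kappa$. For features that are affine in $\kappa$, with random contexts and $1/2<\alpha<2/3$, we only place the minimax regret between $\bar r_T$ and $\widetilde O(r_T)$. Efficient planning and nonparametric outcome models also remain open.

\appendix
\section{Proof of Main Results}

The proofs use three lemmas, which are stated and proved in Appendix~\ref{app:lem}.

\subsection{Theorem~\ref{th:scale} (Scale invariance)}\label{app:scale}

\paragraph{Step 1: A deterministic relaxation.}
We use a fluid relaxation in the spirit of \citet{gallego}. Define
\[
F(\kappa,p)=\sup\Big\{\int\big[\pi(x)f(x,\kappa,1)+(1-\pi(x))f(x,\kappa,0)\big]dP:\ 0\le\pi\le1,\ \int\pi\,dP=p\Big\}.
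\]
It is bounded by $B$ and $B$-Lipschitz in $\kappa$. Mixing two rules shows that it is concave in $p$. Mixing a rule with a constant action shows that it is $2B$-Lipschitz in $p$. Let
\[
\overline V_u=\max_{p\in[0,1]^u}\sum_{t\le u}F\big((Wp)_t,p_t\big).
\]
Given any policy, let $p_t$ be the probability of $a_t=1$ conditional on the rounds before $t$. Then $\E f(z_t)\le\E F(\kappa_t,p_t)$. The $a_s-p_s$ are martingale differences, so $\E|\kappa_t-(Wp)_t|\le g(t)^{-1/2}$. Hence $V_{0,u}(f)\le\overline V_u+B\sum_tg(t)^{-1/2}$.

Conversely, take a maximizer $p$, and at time $t$ use a rule that nearly attains $F((Wp)_t,p_t)$. The same variance bound applies. With \eqref{eq:g}, the two directions give
\begin{equation}\label{eq:fluid}
|V_{0,u}(f)-\overline V_u|\le B\sum_{t\le u}g(t)^{-1/2}\le 3Bu/\sqrt{g(u)}.
\end{equation}

If $P$ is a point mass, then $F$ is affine in $p$ and $V_{0,u}(f)\le\overline V_u$. For the converse, draw $S_0$ uniformly from $[0,1]$, put $S_t=S_0+\sum_{s\le t}p_s$, and play $a_t=\lfloor S_t\rfloor-\lfloor S_{t-1}\rfloor$. Then $\E a_t=p_t$ and $|\kappa_t-(Wp)_t|\le1/g(t)$. The bound in \eqref{eq:fluid} improves to $B\sum_{t\le u}1/g(t)\le2B(1+\log u)u/g(u)$.

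\paragraph{Step 2: A problem with a unit window.}
For measurable $p:\mathbb R\to[0,1]$, put
\[
F_p(\tau)=F\Big(\int_{\tau-1}^\tau p,\ p(\tau)\Big),\qquad \Phi(S)=\sup_p\int_0^SF_p(\tau)\,d\tau .
\]
Splitting the interval gives $\Phi(S+S')\le\Phi(S)+\Phi(S')$. Concatenating two functions alters the moving average only on a unit interval, so $\Phi(S+S')\ge\Phi(S)+\Phi(S')-B$. Therefore $\mathsf v=\lim_{S\to\infty}\Phi(S)/S$ exists, and iterating the two inequalities gives
\begin{equation}\label{eq:fekete}
S\mathsf v\le\Phi(S)\le S\mathsf v+B\qquad(S\ge0).
\end{equation}
We take $\mathsf v(f)=\mathsf v$.

\paragraph{Step 3: Measuring time in windows.}
Let $\tau_t=\sum_{s\le t}1/g(s)$ and $I_t=(\tau_{t-1},\tau_t]$. Let $p$ be a function with average $p_t$ on $I_t$. We claim that
\begin{equation}\label{eq:clock}
\Big|(Wp)_t-\int_{\tau-1}^\tau p\Big|\le C\Big\{\frac{g(t)}t+\frac1{g(t)}\Big\}\qquad(\tau\in I_t).
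\end{equation}
This is trivial if $g(t)>t/2$. Otherwise $t'=t-g(t)\ge t/2$, and Assumption~\ref{ass:g} and \eqref{eq:g} give
\[
\frac{g(t)}{g(t')}\le\Big(1+\frac1{g(t')}\Big)\frac t{t'}\le1+\varepsilon,\qquad\varepsilon=\frac{2g(t)}t+\frac8{g(t)}.
\]
So the interval $I=I_{t'}\cup\dots\cup I_{t-1}$ has length in $[1,1+\varepsilon]$, and
\[
0\le\int_Ip-(Wp)_t=\sum_{s=t'}^{t-1}p_s\Big(\frac1{g(s)}-\frac1{g(t)}\Big)\le\varepsilon .
\]
The symmetric difference of $I$ and $(\tau-1,\tau]$ has length at most $\varepsilon+2/g(t)$. This proves \eqref{eq:clock}.

Let $\omega=g(t)$ on $I_t$, so that $\int_0^{\tau_u}\omega=u$. Use step functions in one direction and concavity of $F$ in $p$ in the other. Then \eqref{eq:clock} yields
\[
\Big|\overline V_u-\sup_p\int_0^{\tau_u}\omega F_p\Big|\le CB\sum_{t\le u}\Big\{\frac{g(t)}t+\frac1{g(t)}\Big\}\le CB(1+\log u)\Big\{g(u)+\frac u{g(u)}\Big\}.
\]

\paragraph{Step 4: Removing the weight.}
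Since $\omega$ is nondecreasing and integer valued, there are points $c_j\in[0,\tau_u]$ with
\[
\int_0^{\tau_u}\omega F_p-u\mathsf v=\sum_{j=1}^{g(u)}\int_{c_j}^{\tau_u}(F_p-\mathsf v).
\]
By \eqref{eq:fekete}, each term is at most $B$. Now choose $p$ within $B$ of attaining $\Phi(\tau_u)$. Writing $\int_{c_j}^{\tau_u}=\int_0^{\tau_u}-\int_0^{c_j}$ shows that every term is then at least $-2B$. So the supremum in Step~3 is within $2Bg(u)$ of $u\mathsf v$. Adding the errors proves the theorem.\qed

\subsection{Theorem~\ref{th:eval} (Rehearsal evaluates the future)}\label{app:eval}

Take $T\ge C$, so that $T_0<T$. Put $B=5L^2$, and note that $\Lambda\ge\ell\sqrt T$. Steps~1 and~2 also cover the case $g(T)<\Lambda$, in which $n=T$. If $g(T)\ge\Lambda$, then $\Lambda\le g(n)\le T_0\le C\Lambda$.

\paragraph{Step 1: The good event.}
For a round $s$ of episode $i$, let $\widehat V^i_s=V^{\widehat P_{t_i}}_{s,T}(f_i\mid a_{1:s})$. Let $G_s(x)$ be the integrand in \eqref{eq:bellman} that defines $\widehat V^i_{s-1}$. The plan attains the maximum, so
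\begin{equation}\label{eq:tele}
f_i(z_s)+\widehat V^i_s-\widehat V^i_{s-1}=\xi_s+\int G_s\,d(P-\widehat P_{t_i}),\qquad\xi_s=G_s(x_s)-\int G_s\,dP .
\end{equation}
The function $G_s$ is determined before round $s$ and has oscillation at most $2B$. So the $\xi_s$ are martingale differences bounded by $2B$. The recursion for $V_{\cdot,n}(\mu)$ similarly gives, whatever actions are played,
\begin{equation}\label{eq:super}
\sum_{s\le n}\mu(z_s)\le V_{0,n}(\mu)+\sum_{s\le n}\xi'_s ,
\end{equation}
with martingale differences $\xi'_s$ bounded by $2B$.

Let $\mathcal E$ be the event that both martingale sums up to time $n$ are at most $C\sqrt{\ell T}$ in absolute value, that the conclusions of Lemma~\ref{lem:conc} hold, and, if $g(T)\ge\Lambda$, that $\Sigma_{T_0}\succeq\Lambda I$. This event is determined by the first $n$ rounds. By Azuma's inequality and Lemmas~\ref{lem:conc} and~\ref{lem:warm}, it has probability at least $1-5/T$. We work on $\mathcal E$.

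If $g(T)\ge\Lambda$ and $t\ge T_0$, then $\Lambda\Sigma_t^{-1}\preceq I$. So the truncation in $q_t$ is inactive, and $\mu$, $f_i$ and $\mu+q_n$ all belong to $\Lip_B$. If $g(T)<\Lambda$, these rewards are still bounded by $B$. In either case, for these rewards and at any time up to $n$, the error in Lemma~\ref{lem:forget} is at most $C\ell\Lambda$.

\paragraph{Step 2: No early policy is both good and uncertain.}
Write $q=q_n$, so that $0\le q\le q_t$ for $t\le n$. Inside $V$, we treat the realized $q$ as a fixed function. By Lemma~\ref{lem:conc}(a),
\[
|\widehat\mu_t-\mu|\le\min\big\{2L^2,\ \beta(\psi^\top\Sigma_t^{-1}\psi)^{1/2}\big\}\le q_t+\beta^2/\Lambda .
\]
Hence
\begin{equation}\label{eq:sandwich}
\mu+q-\beta^2/\Lambda\ \le\ f_i\ \le\ \mu+3q_{t_i}+\beta^2/\Lambda .
\end{equation}
Every episode but the last doubles either $t$ or $\det\Sigma_t$, because $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. So there are at most $C\ell$ episodes. By the stopping rule, $\sum_sq_{t_i}(z_s)\le(1+L^2)\Lambda$ within each of them.

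Sum \eqref{eq:tele} over episode $i$, and apply Lemmas~\ref{lem:forget} and~\ref{lem:conc}(b):
\[
\sum_{s=t_i+1}^{t_{i+1}}\{f_i(z_s)-\xi_s\}\ \ge\ V_{t_i,t_{i+1}}(f_i)-2(t_{i+1}-t_i)\varepsilon_{t_i}-C\ell\Lambda .
\]
Insert \eqref{eq:sandwich} on both sides and add over the episodes. Since $t_{i+1}\le2t_i$, we have $\sum_i(t_{i+1}-t_i)\varepsilon_{t_i}\le C\sqrt{\ell T}$. Also $n\beta^2/\Lambda\le C\Lambda$ and $T_0\le C\Lambda$. By Lemma~\ref{lem:forget}, $\sum_iV_{t_i,t_{i+1}}(\mu+q)\ge V_{0,n}(\mu+q)-C\ell^2\Lambda$. Together with \eqref{eq:super}, this gives
\begin{equation}\label{eq:cert}
V_{0,n}(\mu+q)-C\ell^2\Lambda\ \le\ \sum_{s\le n}\mu(z_s)\ \le\ V_{0,n}(\mu)+C\Lambda .
\end{equation}

\paragraph{Step 3: Transfer to the future.}
Now let $g(T)\ge\Lambda$, and put $\Gamma_u=V_{0,u}(\mu+q)-V_{0,u}(\mu)\ge0$. By \eqref{eq:cert}, $\Gamma_n/n\le C\ell^2\Lambda/n\le C\ell^2\delta_n$. Theorem~\ref{th:scale} holds for every member of $\Lip_B$, so it applies to the realized $\mu+q$ as well as to $\mu$. Since $\delta_T\le2\delta_n$ by \eqref{eq:g},
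\[
\Gamma_T/T\le\Gamma_n/n+C\ell(\delta_n+\delta_T)\le C\ell^2\delta_n .
\]
By Lemma~\ref{lem:forget} and $\Lambda\le g(n)\le T\delta_n$,
\[
\Gamma:=V_{n,T}(\mu+q\mid a_{1:n})-V_{n,T}(\mu\mid a_{1:n})\le\Gamma_T-\Gamma_n+C\ell\Lambda\le C\ell^2T\delta_n .
\]
Every policy $\pi$ has $U_\pi(\mu+q)\le V_{n,T}(\mu+q\mid a_{1:n})$, that is, $U_\pi(q)\le\Gamma+\Delta(\pi)$. Moreover $|\widehat\mu_n-\mu|\le\beta\sqrt{q/\Lambda}$. Put $b=\beta^2T/\Lambda$, which is at most $Cr$. The Cauchy--Schwarz inequality gives
\[
|U_\pi(\widehat\mu_n)-U_\pi(\mu)|\le\sqrt{b\{\Gamma+\Delta(\pi)\}}\le\sqrt{b\Gamma}+\tfrac12b+\tfrac12\Delta(\pi).
\]
Since $\delta_n\le C\Lambda/n+\Lambda^{-\nu}$,
\[
\sqrt{b\Gamma}\le C\ell^{3/2}\big\{T/\sqrt n+T\Lambda^{-(1+\nu)/2}\big\}.
\]
It remains to bound both terms in braces by $r$. We have $g(n)>r\ge\min\{g(n),T/\sqrt n\}$, so $T/\sqrt n\le r$. If $\nu=1$, then $T/\Lambda\le\sqrt T\le r$. If $\nu=1/2$, then $g(T)>r=r_T$ forces $r\ge T^{4/7}$, so $T\Lambda^{-3/4}\le T^{4/7}\le r$.\qed

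\subsection{Theorem~\ref{th:upper} (Regret bound)}

We may assume $T\ge C$. The complement of $\mathcal E$ contributes at most $C$ to the regret. On $\mathcal E$, inequality \eqref{eq:cert} and $q\ge0$ show that the first $n$ rounds earn at least $V_{0,n}(\mu)-C\ell^2\Lambda$. This proves the theorem if $n=T$.

Otherwise $g(T)\ge\Lambda$, and Lemma~\ref{lem:forget} gives
\[
V_T^*\le V_{0,n}(\mu)+V_{n,T}(\mu\mid a_{1:n})+C\ell\Lambda .
\]
So it suffices to bound $\Delta(\widehat\pi)$ for the committed plan $\widehat\pi$. Take conditional expectations in the analogue of \eqref{eq:tele} for this plan, and use Lemma~\ref{lem:conc}(b). For an optimal continuation $\pi^*$ we get
\[
U_{\widehat\pi}(\widehat\mu_n)\ge V_{n,T}(\widehat\mu_n\mid a_{1:n})-2T\varepsilon_n\ge U_{\pi^*}(\widehat\mu_n)-2T\varepsilon_n .
\]
The bound of Theorem~\ref{th:eval} holds on $\mathcal E$. Applied to $\widehat\pi$ and $\pi^*$, it yields
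\[
\Delta(\widehat\pi)\le\tfrac12\Delta(\widehat\pi)+C\ell^{3/2}r+2T\varepsilon_n .
\]
Finally, $T\varepsilon_n\le C\sqrt\ell\,T/\sqrt n\le C\sqrt\ell\,r$ and $\ell^2\Lambda\le2\ell^3r$.\qed

\subsection{Theorem~\ref{th:lower}(i) (The cost of changing regime)}

Let $c_t=a_t(1-\kappa_t)+(1-a_t)\kappa_t$, and consider the two models $\mu_\pm(z_t)=-c_t\pm\epsilon a_t$. Call action $0$ \emph{wrong} under $\mu_+$ and action $1$ wrong under $\mu_-$. Let $N$ count the wrong actions. Comparison with the constant right action gives
\[
R(T)\ge\E\Big[\sum_tc_t+\epsilon N\Big]-1 .
\]
Fix $n\le T$ and set $\epsilon=1/(4\sqrt n)$. The Kullback--Leibler divergence between the two laws of the first $n$ rounds is at most $2n\epsilon^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Take $n=T$. In every round, the probabilities of a wrong action under the two models sum to at least $3/4$. So one model has $R(T)\ge3\sqrt T/32-1$. This handles the term $\sqrt T$ in $\bar r_T$, and also the terms with $n=1$ or $n>T/2$.

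Now let $2\le n\le T/2$, and let $\omega_t$ be the share of wrong actions in the window of $t$. Under one of the two models, $\omega_n\ge1/2$ with probability at least $3/8$. On that event there are two cases.

If $\omega_t\ge1/4$ for all $t\in[n,T]$, start from $u_0=T$ and put $u_{i+1}=u_i-g(u_i)$ as long as $u_i\ge n$. The windows $[u_{i+1},u_i)$ are disjoint and cover $[n,T)$. Hence $N\ge(T-n)/4\ge T/8$.

Otherwise $\omega_t$ falls from at least $1/2$ to below $1/4$. Since $|\kappa_{t+1}-\kappa_t|\le1/g(t)$, it spends at least $g(n)/4-1$ rounds in $[1/4,1/2)$. Each of these rounds has $c_t\ge1/4$.

Therefore $R(T)\ge\frac38\min\{T/(32\sqrt n),\,g(n)/16\}-2$. Maximizing over $n$ completes the proof.\qed

\subsection{Theorem~\ref{th:lower}(ii) (The plateau)}

All constants in this proof are absolute. The construction has a neutral regime near $\kappa=1/2$, which is best early. It also has two extreme regimes, which are best late and are costly to leave.

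\paragraph{Step 1: The construction.}
Contexts take the values $0,1,*$ with probabilities $p,p,1-2p$, where $p=0.05$. Let $\varphi_c$ equal $1$ on $[0,c]$, equal $0$ on $[c+0.05,1]$, and be linear in between. Define a mismatch cost $m$, an overshoot cost $k$, and bonuses $b_0,b_1$ by
\begin{gather*}
m(x,\kappa,a)=\I\{a\ne x\}\ \text{ for }x\in\{0,1\},\qquad
m(*,\kappa,a)=a\,\varphi_{0.35}(\kappa)+(1-a)\,\varphi_{0.35}(1-\kappa),\\
k(\kappa)=(p-\kappa)_++(p-(1-\kappa))_+,\qquad
b_0(\kappa)=\varphi_{0.1}(\kappa),\qquad b_1(\kappa)=\varphi_{0.1}(1-\kappa).
\end{gather*}
Let $\psi^\circ$ consist of these four functions and the four features of part (i). They are linearly independent. Indeed, only $m$ depends on $x$. The functions $k,b_0,b_1$ vanish on $[0.15,0.85]$, where the features of part (i) are independent. Finally, $k,b_0,b_1$ are independent of each other. So Assumption~\ref{ass:mu} holds.

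Write $G=g(T)$. By part (i), it suffices to prove a lower bound of order $\min(G,T^{4/7})$. If $G\ge T^{5/7}$, then \eqref{eq:g} at $\lceil T^{6/7}\rceil$ gives $\bar r_T\ge T^{4/7}/2$. Also $\bar r_T\ge\sqrt T$. So we may assume
\[
C_0\sqrt T\le G\le T^{5/7}
\]
for a large constant $C_0$. The constants $C$ below do not depend on $C_0$.

Let $\chi_u=\E\{p-\mathrm{Bin}(g(u),p)/g(u)\}_+$. It is nonincreasing in $u$, by Jensen's inequality applied to leave-one-out means. The second and fourth moments of the binomial distribution give
\[
c_0\,g(u)^{-1/2}\le\chi_u\le g(u)^{-1/2}
\]
for a constant $c_0\in(0,1)$. Set
\[
H=\Big\lfloor\frac{c_0^2}{144}\min(G,T^{4/7})\Big\rfloor,\qquad\eta=\frac3{\sqrt G},\qquad\epsilon=\frac HT\le T^{-3/7}\le\frac1{\sqrt G}.
\]
The two models are
\[
\mu_j=-5m-k+\eta\,b_j+(\eta-\epsilon)\,b_{1-j},\qquad j\in\{0,1\}.
\]
Write $m_t=m(z_t)$, $Z_t^0=\I\{\kappa_t<0.15\}$, $Z_t^1=\I\{\kappa_t>0.85\}$ and $Z_t=Z^0_t+Z^1_t$. Note that $b_j(\kappa_t)\le Z_t^j$.

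Let $\mathcal I=\{G,\dots,T-G\}$. For $t\in\mathcal I$, let $t^+$ be the least $u$ with $u-g(u)=t$. It exists and is at most $T$, since $u-g(u)$ has increments in $\{0,1\}$. The map $t\mapsto t^+$ is strictly increasing, and the window of $t^+$ is $[t,t^+)$. Since $t^+\le t+G\le2t$, we have $g(t^+)\le4g(t)$.

\paragraph{Step 2: An upper bound on the value of any policy.}
Suppose that $\kappa_s\le0.35$ for all $s\in[t,u)$. In those rounds $a_s\le\I\{x_s=1\}+m_s$. The part of the window of $u$ that precedes $t$ lies in the window of $t$. Therefore
\begin{equation}\label{eq:trap}
\kappa_u\le\kappa_t+\frac1{g(u)}\sum_{s=\max\{t,\,u-g(u)\}}^{u-1}\big(\I\{x_s=1\}+m_s\big),
\end{equation}
and the term $\kappa_t$ can be dropped when $u=t^+$.

Let $\bar x_t$ and $\bar m_t$ be the averages of $\I\{x_s=1\}$ and $m_s$ over $[t,t^+)$. We claim that
\[
k(\kappa_{t^+})+\bar m_t\ge(p-\bar x_t)_+\qquad\text{whenever }Z_t^0=1 .
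\]
This is clear if $\bar x_t+\bar m_t\ge p$. Otherwise, \eqref{eq:trap} and induction give $\kappa_u\le0.15+4p=0.35$ for all $u\in[t,t^+]$. Then $\kappa_{t^+}\le\bar x_t+\bar m_t$, and the claim follows.

The symmetric statement holds when $Z_t^1=1$. The contexts in $[t,t^+)$ are independent of $\kappa_t$, so
\[
\E\,k(\kappa_{t^+})+\E\,\bar m_t\ge\chi_{t^+}\,\E Z_t .
\]
A round $s\ge G$ lies in at most $4g(s)$ of the windows up to time $T$, each time with weight at most $1/g(s)$. Hence $\sum_{t\in\mathcal I}\bar m_t\le4\sum_sm_s$. The bonuses outside $\mathcal I$ total at most $2G\eta=6\sqrt G$. Thus every policy satisfies
\begin{equation}\label{eq:valup}
\E\sum_t\mu_j(z_t)\le6\sqrt G-\E\sum_tm_t+\E\sum_{t\in\mathcal I}\big\{(\eta-\chi_{t^+})Z_t-\epsilon Z_t^{1-j}\big\}.
\end{equation}

\paragraph{Step 3: A lower bound on the optimal value.}
For $t\in\mathcal I$ with $t\ge T/2$ we have $g(t)\ge G/4$, so
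\begin{equation}\label{eq:late}
\eta-\chi_{t^+}\ge G^{-1/2}\ge\epsilon .
\end{equation}
Let $t_*$ be the first $t\in\mathcal I$ with $\chi_{t^+}\le\eta$. By symmetry take $j=0$. Consider the policy that plays $a_t=x_t$ when $x_t\in\{0,1\}$. When $x_t=*$, it tosses a fair coin before $t_*$ and plays $0$ from $t_*$ on. Its actions are independent, with mean $1/2$ before $t_*$ and mean $p$ afterwards.

Call round $u$ exceptional if $u=1$ or $|\kappa_u-\E\kappa_u|>0.05$. By Hoeffding's inequality and \eqref{eq:g}, the expected number of exceptional rounds is at most $\sum_u2e^{-g(u)/200}\le CT/G\le C\sqrt T$. In every other round:
\begin{itemize}
\item $m_u=0$;
\item $k(\kappa_u)=0$ if $u<t_*$, and $k(\kappa_u)=(p-\kappa_u)_+$ if $u\ge t_*$;
\item $b_0(\kappa_u)=1$ if $u\ge t_*^+$.
\end{itemize}
Since $a_s\ge\I\{x_s=1\}$, we have $\E(p-\kappa_u)_+\le\chi_u$ for $u\ge2$. The sum of $\chi_u$ over $[t_*,t_*^+)$ is at most $4\sqrt G$. Hence
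\begin{equation}\label{eq:vallow}
V_T^*\ge\sum_{u=t_*^+}^T(\eta-\chi_u)-C\sqrt T\ge\sum_{t\in\mathcal I}(\eta-\chi_{t^+})_+-C\sqrt T .
\end{equation}
The second inequality holds because the terms of the first sum are nonnegative and $t\mapsto t^+$ is injective.

\paragraph{Step 4: Three sources of regret.}
Let $n$ be the first time with $g(n)=H$. Then $n\le T/2$, because $H<G/4$. For $t\in\mathcal I$ with $t<n$, we have $\chi_{t^+}\ge c_0/(2\sqrt H)\ge2\eta$.

Subtract \eqref{eq:valup} from \eqref{eq:vallow}. Each $t\in\mathcal I$ contributes
\[
(\eta-\chi_{t^+})_+-(\eta-\chi_{t^+})Z_t+\epsilon Z_t^{1-j}\ge0 .
\]
Keep only $t<n$ and $t\ge T/2$, and use \eqref{eq:late}. The regret $R_j$ under $\mu_j$ then satisfies
\begin{equation}\label{eq:three}
R_j+C\sqrt T\ \ge\ \E_j\Big[\sum_tm_t+\frac{c_0}{4\sqrt H}\sum_{G\le t<n}Z_t+\epsilon\sum_{T/2\le t\le T-G}(1-Z_t^j)\Big].
\end{equation}

\paragraph{Step 5: Testing.}
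Let $\varrho=c_0/100$. Suppose that the right side of \eqref{eq:three} is at most $\varrho H$ for both $j$. Let $\tau$ be the first $t\ge n$ with $Z_t=1$, or $T$ if there is none. We show that $\kappa_\tau$ reveals $j$. Under $\mu_j$, consider the following three events.
\begin{enumerate}
\item[(a)] $Z_t^j=1$ for some $t\in[T/2,T-G]$. This range has at least $T/3$ rounds, so by \eqref{eq:three} the event fails with probability at most $3\varrho$.
\item[(b)] $\sum_tm_t\le H/10$. This fails with probability at most $10\varrho$.
\item[(c)] For every $u\in[n,T]$, each of the contexts $0$ and $1$ fills at most a tenth of the window of $u$. This fails with probability at most $2Te^{-H/200}=o(1)$.
\end{enumerate}
On (b) and (c), if $Z_\tau^0=1$, then \eqref{eq:trap} and induction give $\kappa_u\le0.15+0.1+0.1=0.35$ for all $u\ge\tau$. Symmetrically, $Z^1_\tau=1$ forces $\kappa_u\ge0.65$ for all $u\ge\tau$. So the three events together imply $Z_\tau^j=1$. The two laws of $\kappa_\tau$ are therefore at total variation distance at least $1-26\varrho-o(1)\ge0.7$.

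On the other hand, $\tau-1$ is a stopping time, and $\kappa_\tau$ is a function of the rounds before $\tau$. The two means differ by at most $\epsilon Z_t$ in round $t$, and $Z_t=0$ for $n\le t<\tau$. By the chain rule and \eqref{eq:three}, the divergence between the laws of these rounds is at most
\[
\frac{\epsilon^2}2\,\E_0\sum_{t<n}Z_t\le\frac{\epsilon^2}2\Big(G+\frac{4\varrho}{c_0}H^{3/2}\Big)\le T^{-1/7}+0.02\,\frac{H^{7/2}}{T^2}\le0.02+o(1).
\]
For large $T$ this contradicts Pinsker's inequality. Hence $\max_jR_j\ge\varrho H-C\sqrt T$. This is at least $c\min(G,T^{4/7})$ once $C_0$ and $T_1$ are large.\qed

\subsection{Theorem~\ref{th:obst} (Prices of the two obstacles)}

Write $G=g(T)$.

\paragraph{Part (i).}
The total reward at horizon $u$ is $\sum_{s\le u}a_s(\zeta_{s,u}-1/8)$, where $\zeta_{s,u}=\sum_{t\le u}w_{ts}$. Let $T-G/64<s\le T$. By \eqref{eq:g},
\[
\zeta_{s,T}\le\frac{T-s}{g(s)}\le\frac1{16},\qquad\zeta_{s,2T}\ge\frac{g(s)}{g(2s)}\ge\frac14 .
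\]
So $a_s=1$ loses at least $1/16$ at horizon $T$, and $a_s=0$ loses at least $1/8$ at horizon $2T$. There are at least $G/64$ such rounds.

\paragraph{Part (ii).}
Use $F$ and $\overline V_T$ from Appendix~\ref{app:scale} with $f=\mu$. For $k\in W[0,1]^T$ and $\gamma\in[-B,B]^T$, put
\[
h_t(x;k,\gamma)=\max_a\{\mu(x,k_t,a)+a(W^\top\gamma)_t\},\qquad
S=\sup_{k,\gamma}\sum_t\Big\{h_t(x_t;k,\gamma)-\int h_t\,dP\Big\}.
\]
Note that $\int h_t\,dP=\max_p\{F(k_t,p)+p(W^\top\gamma)_t\}$. Fix any action sequence $a$ and let $k=Wa$. For every $\gamma$,
\[
\sum_t\mu(z_t)\le\sum_th_t(x_t;k,\gamma)-\gamma^\top k\le S+\max_{p\in[0,1]^T}\Big\{\sum_tF(k_t,p_t)+\gamma^\top(Wp-k)\Big\}.
\]
Minimize over $\gamma$. By the minimax theorem, the last term becomes
\[
\max_p\Big\{\sum_tF(k_t,p_t)-B\|Wp-k\|_1\Big\}\le\overline V_T .
\]
In view of \eqref{eq:fluid}, it remains to bound $\E S$.

The inequality of \citet{maurer} states that if $\phi_1,\dots,\phi_T$ are $K$-Lipschitz in the Euclidean norm, then
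\[
\E\sup_v\sum_t\varsigma_t\phi_t(v_t)\le\sqrt2K\,\E\sup_v\sum_{t,i}\varsigma_{ti}v_{ti},
\]
where the $\varsigma$'s are independent random signs and $v$ ranges over any bounded set. Here $h_t$ is $\sqrt2$-Lipschitz in $(Bk_t,(W^\top\gamma)_t)$. After symmetrization we obtain
\[
\E S\le4B\big(\E\|W^\top\varsigma\|_1+\E\|W\varsigma\|_1\big)\le4B\Big(\sum_s\|w_{\cdot s}\|_2+\sum_t\|w_{t\cdot}\|_2\Big).
\]
Row $t$ has squared norm at most $1/g(t)$. Since $w_{s+i,s}\le1/\max\{i,g(s)\}$, column $s$ has squared norm at most $2/g(s)$. By \eqref{eq:g}, $\E S\le CBT/\sqrt G$.

For $\mu=\kappa x$, every nonanticipating policy has value $0$. By Khintchine's inequality,
\[
V_T^{\rm cl}=\sum_s\E\{(W^\top x)_s\}_+\ge c\sum_s\|w_{\cdot s}\|_2 .
\]
For $T/4\le s\le T/2$, column $s$ has at least $g(s)\ge G/8$ entries of size at least $1/G$. So $V_T^{\rm cl}\ge cT/\sqrt G$.\qed

\section{Auxiliary Lemmas}\label{app:lem}

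\begin{lemma}[\emph{Forgetting}]\label{lem:forget}
Let $|f|\le B$, let $Q$ be any context distribution, and let $0\le u\le v\le w\le T$ with $v\ge1$. Put $D=2Bg(T)$. If $f\in\Lip_B$, one may instead put $D=8B\ell g(v)$. For all $h\in\{0,1\}^u$ and $h',h''\in\{0,1\}^v$,
\begin{gather*}
\big|V^Q_{v,w}(f\mid h')-V^Q_{v,w}(f\mid h'')\big|\le D,\\
\big|V^Q_{u,w}(f\mid h)-V^Q_{u,v}(f\mid h)-V^Q_{v,w}(f\mid h')\big|\le D .
\end{gather*}
\end{lemma}

\begin{proof}
Starting from $h''$, play the actions that the optimal policy would play from $h'$. Only rounds $t>v$ with $t-v\le g(t)$ are affected. There are at most $g(T)$ of them, which gives the first choice of $D$.

Now let $f\in\Lip_B$. If $g(v)\le v/8$, an affected round has $t-v\le2g(v)t/v\le t/4$. Hence $t\le4v/3$ and $t-v\le3g(v)$, so the total change is at most $3Bg(v)$. If $g(v)>v/8$, note that $\kappa_t$ changes by at most $v/g(t)\le v/(t-v)$. The total change is then at most $Bv\ell\le8B\ell g(v)$.

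The second inequality follows from the first by splitting the recursion at time $v$.
\end{proof}

\begin{lemma}[\emph{Concentration}]\label{lem:conc}
With probability at least $1-2/T$, the following hold for all $1\le t\le n$, with $\beta=C\sqrt\ell$ and $\varepsilon_t=C\sqrt{\ell/t}$.
\begin{enumerate}
\item[(a)] $(\widehat\theta_t-\theta)^\top\Sigma_t(\widehat\theta_t-\theta)\le\beta^2$.
\item[(b)] For all $f=\psi^\top\vartheta+2\min\{2L^2,\psi^\top A\psi\}$ with $\|\vartheta\|_2\le L$ and $0\preceq A\preceq\Lambda I$, all $\kappa\in[0,1]$ and all $c_0,c_1\in\mathbb R$,
\[
\Big|\int\max_a\{f(x,\kappa,a)+c_a\}\,d(\widehat P_t-P)\Big|\le\varepsilon_t .
\]
Consequently $|V^{\widehat P_t}_{u,v}(f\mid h)-V_{u,v}(f\mid h)|\le(v-u)\varepsilon_t$ for all $u\le v$ and all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem~2 of \citet{abbasi} states that, with probability at least $1-1/T$, the unconstrained ridge estimator satisfies (a) for all $t\le T$ with
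\[
\beta=L+\sigma\sqrt{d\log\{T(1+TL^2)\}} .
\]
Our estimator is its projection, in the $\Sigma_t$-norm, onto a convex set that contains $\theta$. This proves (a).

In (b), the integral depends on $(c_0,c_1)$ only through $c=c_1-c_0$. Since $|f|\le5L^2$, it is unchanged when $c$ is clipped to $[-10L^2,10L^2]$. So take $c_0=0$ and $c_1=c$ in that range. The integrands are then bounded by $15L^2$ and indexed by $(\vartheta,A,\kappa,c)$. This index set has dimension at most $d^2+d+2$. Its diameter, and the Lipschitz constant of the integrand in the index, are polynomial in $T$. So the class has a $1/T$-net in the supremum norm of size $e^{C\ell}$. Hoeffding's inequality and a union bound give the first claim. The second follows by backward induction in \eqref{eq:bellman}.
\end{proof}

\begin{lemma}[\emph{Warm-up}]\label{lem:warm}
If $g(T)\ge\Lambda$ and $T\ge C$, then $\Sigma_{T_0}\succeq\Lambda I$ with probability at least $1-1/T$.
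\end{lemma}

\begin{proof}
Let $t$ be one of the last $\Lambda$ rounds of stage $j$, so that $t-1\ge N_j/2=JN_{j-1}$. The share of its window that precedes the stage is at most $N_{j-1}/(t-1)\le1/J$. Thus $|\E\kappa_t-p_j|\le1/J$. By \eqref{eq:g}, $g(t)\ge\Lambda^2/(2T)\ge\ell^2/2$. Hoeffding's inequality gives $|\kappa_t-p_j|\le2/J$ for all such $t$ and $j$, except with probability $2Te^{-\ell^2/J^2}$. On that event, replacing $\kappa_t$ by $p_j$ changes $\psi(z_t)\psi(z_t)^\top$ by at most $4L^2/J$ in operator norm.

After this replacement, the $\Lambda\ge\sqrt T$ matrices of stage $j$ are independent and bounded, with mean $M(p_j)$. For every $j$ their average is within $L^2/J$ of $M(p_j)$, except with probability $Ce^{-\sqrt T/C}$. Since $M$ is $3L^2$-Lipschitz, $J^{-1}\sum_jM(p_j)$ is within $3L^2/J$ of $\int_0^1M$. Therefore
\[
\Sigma_{T_0}\succeq J\Lambda\,(\lambda-8L^2/J)\,I\succeq\Lambda I .
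\]
The two failure probabilities sum to at most $1/T$ for $T\ge C$.
\end{proof}

\end{document}
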